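\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={16cm,24cm},centering]{geometry}

\newcommand*{\xR}{\mathbb{R}}
\newcommand*{\xN}{\mathbb{N}}
\newcommand*{\xE}{\mathbb{E}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\norm}[2]{\|#2\|_{#1}}
\newcommand*{\ind}[1]{\mathbf{1}_{#1}}
\newcommand*{\dmu}{\,d\mu}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\FK}{\mathrm{FK}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\ent}{\mathbf{Ent}}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}

\title{From eigenfunction bounds to log Sobolev inequalities\\ for log-concave measures}
\author{Claude}
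\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log Sobolev inequality forces the normalized eigenfunctions of the generator to satisfy $\norm{4}{\phi}\leq e^{A\lambda}$, where $\lambda$ is the eigenvalue. We prove the converse for log-concave measures on $\xR^n$: if this bound holds along one orthonormal eigenbasis, then the log Sobolev constant is at most $CA\log(2n)$. Nothing is assumed on the number of eigenvalues, and a similar criterion holds for super Poincaré inequalities weaker than log Sobolev. The factor $\log n$ is optimal. For large $n$ we construct a log-concave measure whose eigenvalues dominate the Gaussian ones, whose eigenfunctions all obey the Gaussian $L^p$ bounds for every $p\geq2$, and whose log Sobolev constant is of order $\log n$.

Keywords: log Sobolev inequality, super Poincaré inequality, eigenfunctions, log-concave measures

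MSC 2020: 39B62, 47D07, 35P15, 60E15
\end{abstract}

\section{Introduction}
The Poincaré inequality can be read on the spectrum of a diffusion operator. The log Sobolev inequality also constrains the eigenfunctions, since hypercontractivity bounds their $L^p$ norms. We ask here how much of the inequality can be recovered from these bounds, when they are known for one eigenfunction at a time.

Our setting is the following. Let $\mu(dx)=e^{-V(x)}dx$ be a log-concave probability measure on $\xR^n$, so that $V:\xR^n\to(-\infty,\infty]$ is convex. We consider the Dirichlet form
\[ D(f)=D(f,f)=\int\abs{\nabla f}^2\dmu \]
on the closure $H^1$ of $C_c^\infty(\xR^n)$. Its generator is $L=\Delta-\nabla V\cdot\nabla$, with Neumann conditions if the support has a boundary, and we write $P_t=e^{tL}$. If $C_{LS}$ is the log Sobolev constant and $-L\phi=\lambda\phi$, Gross' theorem gives
\begin{equation}\label{eq=direct}
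\norm{p}{\phi}\leq (p-1)^{C_{LS}\lambda/4}\norm{2}{\phi},\qquad p\geq2 .
\end{equation}
For the standard Gaussian measure $\gamma_n$, this is Nelson's bound $(p-1)^{\lambda/2}$.

Wang \cite{Wan00} and Gong and Wang \cite{GW02} derived super Poincaré inequalities from spectral information. In \cite{Zit11}, Zitt gives a quantitative version, in which the rate is a sum of squared Orlicz norms of eigenfunctions. He applies it to $\gamma_n$, and obtains a log Sobolev inequality from the $L^p$ norms of the Hermite polynomials and the number of these polynomials. This suggests two questions. Is the count of eigenvalues needed, or do the bounds on the eigenfunctions suffice? And what dependence on the dimension can such information give?

The results that we know do not answer them. The eigenvalue estimates of Wang \cite{Wan02} and E.~Milman \cite{Mil18} start from a functional inequality, or from a stronger hypothesis. Bizeul and Klartag \cite[Proposition 4.1 and Remark 4.2]{BK26} give a dimension free characterization of the log Sobolev inequality by $L^4$ bounds, but these must hold on a whole spectral subspace, that is, for all linear combinations of eigenfunctions. For log-concave measures, the preprint \cite{Ope26} gives a dimension free criterion in terms of the moments of linear functions. We do not use these recent results.

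\bigskip
We answer both questions for log-concave measures. Section \ref{sec=defs} contains definitions and two simple estimates. In section \ref{sec=count} we bound the size of an orthonormal family in terms of its energies, its $L^4$ norms and the concentration of $\mu$. In section \ref{sec=main} we deduce that the count is not needed: if one orthonormal eigenbasis satisfies $\norm{4}{\phi_k}\leq e^{A\lambda_k}$, and $C_P$ is the Poincaré constant, then
\[ C_{LS}\leq C\bigl(A+C_P\log(2n)\bigr)\leq C'A\log(2n) \]
(theorem \ref{thm=LSI}). This comes from a more general criterion for super Poincaré inequalities (theorem \ref{thm=SPI}). In section \ref{sec=example} we show that the logarithm cannot be removed, even if Nelson's bound holds for every eigenfunction and every $p\geq 2$, and all eigenvalues are at least the Gaussian ones (theorem \ref{thm=example}). In particular, the information used in \cite{Zit11} cannot give a dimension free constant (see remark \ref{rmk=zitt}). We also show that our estimate fails for non-convex planar domains and for flat tori.

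\section{Eigenfunctions and functional inequalities}\label{sec=defs}
\subsection{Definitions}
The letters $c,C,C'$ denote positive universal constants, and $(\cdot,\cdot)$ is the scalar product of $L^2$. We write $C_P$ and $C_{LS}$ for the best constants in
\[ \var_\mu(f)\leq C_PD(f),\qquad \ent_\mu(f^2)=\int f^2\log\frac{f^2}{\norm{2}{f}^2}\dmu\leq C_{LS}D(f). \]
The constant $C_P$ is finite for every log-concave measure \cite{Bob99}. Let $\beta(r)\in[1,\infty]$ be the best constant in
\[ \norm{2}{f}^2\leq rD(f)+\beta(r)\norm{1}{f}^2 . \]
The super Poincaré inequality (SPI) holds if $\beta(r)$ is finite for all $r>0$.

\begin{dfntn}
An eigenbasis is an orthonormal basis $(\phi_k)_{k\geq0}$ of the real space $L^2(\mu)$ such that $\phi_0=1$ and $-L\phi_k=\lambda_k\phi_k$. Given an eigenbasis, we set
\[ N(\lambda)=\#\{k:\lambda_k\leq\lambda\},\qquad A=\sup_{k\geq1}\frac{\log\norm{4}{\phi_k}}{\lambda_k}. \]
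\end{dfntn}
We do not suppose that $N(\lambda)$ is finite. By \eqref{eq=direct}, $A\leq\frac{\log 3}{4}C_{LS}$. A dilation of $\mu$ multiplies $C_P$, $C_{LS}$, $A$ and $1/\lambda_k$ by the same factor.

We will use three classical facts on the defective inequality
\begin{equation}\label{eq=defective}
\ent_\mu(f^2)\leq K_1D(f)+K_2\norm{2}{f}^2
\end{equation}
(see \cite[sections 5.1 and 5.2]{BGL14}).
\begin{itemize}
\item It implies $\norm{2\to p}{P_t}\leq e^{K_2(1/2-1/p)}$ for $p-1=e^{4t/K_1}$ (Gross).
\item It implies $C_{LS}\leq K_1+(K_2+2)C_P$ (Rothaus).
\item If $\norm{2\to4}{P_T}\leq2$, it holds with $K_1=4T$ and $K_2=4\log2$.
\end{itemize}
Our lower bounds on $C_{LS}$ all come from Jensen's inequality, in the form
\begin{equation}\label{eq=support}
\ent_\mu(f^2)\geq\norm{2}{f}^2\log\frac1{\mu(f\neq0)} .
\end{equation}

\subsection{Two estimates on a single eigenfunction}
The first estimate is the analogue of \eqref{eq=direct} for the SPI. The second will show that $A$ controls $C_P$.

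\begin{lmm}\label{lmm=single}
Let $-L\phi=\lambda\phi$, with $\lambda>0$ and $\norm{2}{\phi}=1$.
\begin{enumerate}
\item We have $\norm{4}{\phi}^4\leq2\beta\bigl(3/(8\lambda)\bigr)$.
\item If $\lambda=1/C_P$, then $\norm{4}{\phi}^4\geq1+c$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $f=\phi\min(\abs\phi,K)$. Then $\norm{1}{f}\leq1$ and
\[ D(f)\leq\tfrac43D\bigl(\phi,\phi\min(\abs\phi,K)^2\bigr)=\tfrac43\lambda\norm{2}{f}^2 . \]
Hence $\norm{2}{f}^2\leq2\beta(3/(8\lambda))$, and we let $K\to\infty$.

For the second point, suppose $C_P=1$. By log-concavity, Cheeger's inequality $\norm{1}{g-\int g\dmu}\leq C\int\abs{\nabla g}\dmu$ holds \cite{Led04,Mil09}. Let $\eta=\norm{2}{\phi^2-1}$ and $g=\max(-1,\min(2\phi,1))$. We have $\abs{g-\phi}\leq\bigl|\abs\phi-1\bigr|\leq\abs{\phi^2-1}$. Thus $\norm{1}{g-\phi}\leq\eta$, $\abs{\int g\dmu}\leq\eta$ and $\norm{1}{\phi}\geq1-\eta$. It follows that
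\[ 1-3\eta\leq C\int\abs{\nabla g}\dmu\leq2C\mu(\abs\phi\leq1/2)^{1/2}\leq\tfrac83C\eta . \]
So $\eta$ is bounded below, and $\norm{4}{\phi}^4=1+\eta^2$.
\end{proof}

\section{Counting orthonormal functions}\label{sec=count}
In this section $\mu$ is log-concave and $C_P\leq1$.

\subsection{A bound on the heat kernel}
Let us call $\mu$ \emph{regular} if $V$ is smooth on $\xR^n$ and each of its derivatives of order at least two is bounded. The Euclidean structure enters through the next lemma. It is a weighted version of a result of Guerini and Savo on differential forms in convex domains \cite{GS04}.

\begin{lmm}\label{lmm=fields}
If $\mu$ is regular, the self-adjoint operator $\mathcal A=-L+\nabla^2V$ on $L^2(\mu;\xR^n)$ satisfies $\mathcal A\geq1$.
\end{lmm}
\begin{proof}
Let $\mathcal G$ be the closure of $\{\nabla f:f\in H^1\}$. Since $e^{-t\mathcal A}\nabla f=\nabla P_tf$, both $\mathcal G$ and $\mathcal G^\perp$ are invariant under $e^{-t\mathcal A}$. The spectral theorem gives $D(P_tf)\leq e^{-2t}D(f)$, so $\mathcal A\geq1$ on $\mathcal G$. Constant fields are gradients, so the coordinates of a field $u\in\mathcal G^\perp$ have mean zero. For such a field in the domain, $(\mathcal Au,u)\geq\sum_iD(u_i)\geq\norm{2}{u}^2$.
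\end{proof}

We also need two known consequences of the convexity of $V$. For $g$ bounded above and below by positive constants,
\begin{align}
2\log P_{2s}g&\leq P_s\bigl(\log P_s(g^2)\bigr),\label{eq=BBG}\\
P_s(\log g)(y)&\leq\log P_sg(z)+\frac{\abs{y-z}^2}{4s}.\label{eq=logHarnack}
\end{align}
The second one is the log-Harnack inequality \cite[section 5.6]{BGL14}. The first one follows from \cite[Theorem 3.1 (iv)]{BBG12}, which states that
\[ P_u(f^{q_1})^{1/q_1}\leq P_s\bigl((P_{u-s}f)^{q_2}\bigr)^{1/q_2}\quad\text{if }0<q_2\leq q_1<1,\quad\frac{1-q_2}{1-q_1}=\frac us . \]
Indeed, take $f=g^2$ and $u=2s$, and let $q_2\to0$.

\begin{lmm}\label{lmm=kernel}
Let $\mu$ be regular and $t>0$. There is a $1$-Lipschitz function $w\geq0$ such that $\int w^2\dmu\leq2ne^{-t}$ and
\begin{equation}\label{eq=kernel}
\forall g\in L^2(\mu),\ \forall x,\qquad \abs{P_{4t}g(x)}^2\leq e^{w(x)^2/(4t)}\norm{2}{g}^2 .
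\end{equation}
\end{lmm}
\begin{proof}
Let $w(x)$ be the quadratic Wasserstein distance between $P_t(x,\cdot)$ and $\mu$. Let $X^x$ solve $dX=-\nabla V(X)\,dt+\sqrt2\,dB$ with $X_0=x$, the Brownian motion being the same for all $x$. The Jacobian matrix $J_t$ of $x\mapsto X_t^x$ satisfies $\dot J_t=-\nabla^2V(X_t)J_t$. So the flow is $1$-Lipschitz, and so is $w$.

By the Feynman--Kac formula, $Q_tF(x)=\xE[J_t^{\mathsf T}F(X_t^x)J_t]$ is the semigroup on square integrable matrix fields whose generator is the opposite of
\[ F\longmapsto\bigl(-LF+(\nabla^2V)F\bigr)+F\,\nabla^2V . \]
The first term is $\mathcal A$ acting on each column, and the second is a bounded non-negative symmetric operator. By lemma \ref{lmm=fields}, $\|Q_t\|\leq e^{-t}$. Therefore
\[ \int\xE\norm{HS}{J_t}^2\dmu=(Q_tI,I)\leq ne^{-t}. \]
The invariance of $\mu$, and the Poincaré inequality for the coordinates of $x\mapsto X^x_t$, now give
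\[ \int w^2\dmu\leq\iint\xE\abs{X_t^x-X_t^y}^2\dmu(x)\dmu(y)\leq2ne^{-t}. \]

It is enough to prove \eqref{eq=kernel} for $g$ bounded above and below by positive constants. Let $h=P_{2t}(g^2)$. We use \eqref{eq=BBG} with $s=2t$, and then integrate \eqref{eq=logHarnack} against an optimal coupling of $P_t(x,\cdot)$ and $\mu$:
\[ 2\log P_{4t}g(x)\leq\int P_t(\log h)(y)\,P_t(x,dy)\leq\int\log P_th\dmu+\frac{w(x)^2}{4t}. \]
By Jensen's inequality, the last integral is at most $\log\norm{2}{g}^2$.
\end{proof}

\subsection{From concentration to counting}
\begin{dfntn}
For $s\geq\log2$, the concentration radius $R(s)$ is the smallest $R\geq0$ such that $\mu\bigl(d(\cdot,G)>R\bigr)\leq e^{-s}$ for all closed sets $G$ with $\mu(G)\geq1/2$.
\end{dfntn}
The function $R$ is finite and non-decreasing, and $R(\log2)=0$. A function with a moderate $L^4$ norm lives mostly near the set where $w$ is small, and there the heat kernel is under control. This leads to the following bound.

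\begin{prpstn}\label{prp=count}
Let $f_1,\ldots,f_N\in H^1$ be orthonormal in $L^2(\mu)$, with $D(f_k)\leq\lambda$ and $\norm{4}{f_k}\leq e^a$. Then, for all $t\geq\log(8n)$,
\[ \log N\leq35+32\lambda t+\frac{R(4a+4)^2}{2t}. \]
\end{prpstn}
\begin{proof}
Write $R=R(4a+4)$. For a closed set $G$ with $\mu(G)\geq1/2$, let
\[ \chi_G=\bigl(1-t^{-1/2}(d(\cdot,G)-R)_+\bigr)_+ . \]
By the Cauchy--Schwarz inequality, the integral of $f_k^2$ over $\{\chi_G\neq1\}$ is at most $e^{-2}$. Therefore $\norm{2}{\chi_Gf_k}^2\geq1-e^{-2}>3/4$. Moreover $D(\chi_Gf_k)\leq2(\lambda+1/t)$.

We first pass to a regular measure. Let $\mu'$ be the law of $\sqrt{1-\eps}\,X+\sqrt\eps\,Z$, where $X\sim\mu$ and $Z\sim\gamma_n$ are independent. It is log-concave, its Poincaré constant is at most $1$, and it tends to $\mu$ in total variation as $\eps\to0$. It is regular, because the derivatives of order at least two of its potential are, up to constants, cumulants of uniformly log-concave measures. Choose $g_k\in C_c^\infty$ close to $f_k$ in $H^1(\mu)$, and then $\eps$ small. We can ensure that $\abs{\mu'(E)-\mu(E)}\leq1/4$ for all $E$, that the Gram matrix of the $g_k$ in $L^2(\mu')$ is at most $2I$, and that
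\begin{equation}\label{eq=cutoff}
\int(\chi_Gg_k)^2\,d\mu'\geq\frac34,\qquad\int\abs{\nabla(\chi_Gg_k)}^2d\mu'\leq3\Bigl(\lambda+\frac1t\Bigr).
\end{equation}
This can be done for all $G$ at once, since $0\leq\chi_G\leq1$ and $\abs{\nabla\chi_G}\leq t^{-1/2}$.

From now on, norms and semigroup are those of $\mu'$. Let $w$ be given by lemma \ref{lmm=kernel}, and let $G=\{w\leq1\}$. Since $2ne^{-t}\leq1/4$, we have $\mu'(G)\geq3/4$ and $\mu(G)\geq1/2$. On the support of $\chi_G$, $w\leq1+R+\sqrt t\leq R+2\sqrt t$. By \eqref{eq=kernel}, the operator $U:f\mapsto P_{4t}(\chi_Gf)$ satisfies
\[ \norm{HS}{U}^2=\norm{HS}{U^*}^2\leq\int\chi_G^2\,e^{w^2/(4t)}d\mu'\leq e^{2+R^2/(2t)} . \]
On the other hand, Jensen's inequality for the spectral measure gives
\[ \norm{2}{P_{4t}f}^2\geq\norm{2}{f}^2\exp\bigl(-8tD(f)/\norm{2}{f}^2\bigr). \]
With \eqref{eq=cutoff}, we obtain
\[ \tfrac34Ne^{-32(\lambda t+1)}\leq\sum_k\norm{2}{Ug_k}^2\leq2\norm{HS}{U}^2 ,\]
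and the result follows since $\log(8/3)<1$.
\end{proof}

\subsection{From small sets to concentration}
\begin{dfntn}
The Faber--Krahn inequality $\FK(s,\lambda)$ holds if $D(f)\geq\frac\lambda2\norm{2}{f}^2$ for all $f\in H^1$ such that $\mu(f\neq0)\leq e^{-s}$.
\end{dfntn}
This property gets weaker when $s$ increases or $\lambda$ decreases. The Poincaré inequality implies $\FK(\log2,1)$. The next lemma is the usual iteration of Gromov and V.~Milman \cite{GM83}.

\begin{lmm}\label{lmm=conc}
If $\FK(s,\lambda)$ holds and $s'\geq s\geq\log2$, then $R(s')\leq R(s)+6s'/\sqrt\lambda$.
\end{lmm}
\begin{proof}
Let $\mu(G)\geq1/2$, $m(r)=\mu(d(\cdot,G)>r)$ and $h=3/\sqrt\lambda$. For $r\geq R(s)$ we may apply the hypothesis to $\min\bigl(1,(d(\cdot,G)-r)_+/h\bigr)$. This gives $m(r+h)\leq\frac29m(r)\leq e^{-1}m(r)$. We iterate $\lceil s'-s\rceil\leq2s'$ times.
\end{proof}

\section{From eigenfunctions to functional inequalities}\label{sec=main}
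\subsection{The super Poincaré inequality}
\begin{thrm}\label{thm=SPI}
Let $\mu$ be log-concave on $\xR^n$, and let $a:(0,\infty)\to[0,\infty)$ be such that $a(\lambda)/\lambda$ is non-decreasing. Suppose that some eigenbasis satisfies $\norm{4}{\phi_k}\leq e^{a(\lambda_k)}$ for all $k\geq1$. Define
\[ b(\lambda)=a(\lambda)+\lambda C_P\log(8n). \]
Then the spectrum is discrete, the SPI holds, and for all $\lambda\geq1/C_P$,
\[ N(\lambda)\leq e^{Cb(\lambda)},\qquad\beta(2/\lambda)\leq e^{Cb(\lambda)} . \]
\end{thrm}
\begin{proof}
We may suppose that $C_P=1$. We start from the inequality of \cite[section 4]{Zit11}. The part of $f$ with spectrum above $\lambda$ has squared norm at most $D(f)/\lambda$, and each remaining coefficient is bounded by Hölder's inequality. Thus
\begin{equation}\label{eq=OSPI}
\norm{2}{f}^2\leq\frac1\lambda D(f)+K\norm{4/3}{f}^2,\qquad K=N(\lambda)e^{2a(\lambda)} .
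\end{equation}
Now $\norm{4/3}{f}^2$ is bounded both by $\norm{1}{f}\norm{2}{f}$ and by $\mu(f\neq0)^{1/2}\norm{2}{f}^2$. If $K$ is finite, it follows that
\begin{equation}\label{eq=consequences}
\beta(2/\lambda)\leq K^2\qquad\text{and}\qquad\FK\bigl(2\log(2K),\lambda\bigr)\text{ holds.}
\end{equation}

So a count of eigenvalues gives concentration, by lemma \ref{lmm=conc}, and concentration gives a count, by proposition \ref{prp=count}. The point is that one turn of this loop replaces a constant $M$ by $C\sqrt M$. We will prove, for a large universal $M\geq4$, that
\begin{equation}\label{eq=induction}
\log N(\lambda)\leq Mb(\lambda)\qquad\text{and}\qquad\FK\bigl(Mb(\lambda),\lambda\bigr)\text{ holds}
\end{equation}
for all $\lambda\geq1$, by induction on $j=\lfloor\log_4\lambda\rfloor$.

Fix $\lambda$, and write $a=a(\lambda)$, $b=b(\lambda)$. Note that $b\geq a+2\lambda$ and $b(4^{-i}\lambda)\leq4^{-i}b$. By the induction hypothesis, which is empty when $j=0$, $\FK(4^{-i}Mb,4^{-i}\lambda)$ holds for $1\leq i\leq j$. Define a non-increasing sequence by
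\[ s_i=b\min(4,4^{-i}M)\quad(0\leq i\leq j),\qquad s_{j+1}=\log2 . \]
For each $i\leq j$, either $s_{i+1}=s_i$, or $\FK(s_{i+1},4^{-i-1}\lambda)$ holds. For $i=j$ this is the Poincaré inequality, since $4^{-j-1}\lambda<1$. In both cases, lemma \ref{lmm=conc} yields $R(s_i)-R(s_{i+1})\leq12\cdot2^is_i/\sqrt\lambda$. As $4a+4\leq4b=s_0$, we get
\[ R(4a+4)\leq\frac{12b}{\sqrt\lambda}\sum_{i\geq0}\min(4\cdot2^i,2^{-i}M)\leq96\,b\sqrt{\frac M\lambda}. \]

We apply proposition \ref{prp=count} to any finite set of $\phi_k$ with $\lambda_k\leq\lambda$, at time $t=\sqrt M\,b/\lambda\geq\log(8n)$. We find
\[ \log N(\lambda)\leq35+32\sqrt M\,b+\tfrac12\,96^2\sqrt M\,b\leq C_0\sqrt M\,b, \]
where $C_0$ does not depend on $M$. Then $2\log(2K)\leq(2C_0\sqrt M+4)b$. If we choose $M$ such that $2C_0\sqrt M+4\leq M$, \eqref{eq=consequences} shows that \eqref{eq=induction} holds at $\lambda$, and that $\beta(2/\lambda)\leq e^{Mb}$.
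\end{proof}

\begin{crllr}
Let $\mu$ be log-concave and $\delta\geq1$. The SPI holds with $\log\beta(r)=O(r^{-\delta})$ as $r\to0$ if and only if there is an eigenbasis such that $\sup_{k\geq1}\lambda_k^{-\delta}\log\norm{4}{\phi_k}<\infty$.
\end{crllr}
\begin{proof}
One direction is the theorem. Conversely, the SPI makes the squares of the functions in the unit ball of $H^1$ uniformly integrable. By Rellich's theorem this ball is then compact in $L^2$, as in \cite{Wan00}. So an eigenbasis exists, and lemma \ref{lmm=single} applies.
\end{proof}

\subsection{The log Sobolev inequality}
\begin{thrm}\label{thm=LSI}
Let $\mu$ be log-concave on $\xR^n$, and suppose that it has an eigenbasis with $A<\infty$. Then
\[ \frac4{\log3}\,A\leq C_{LS}\leq C\bigl(A+C_P\log(2n)\bigr)\leq C'A\log(2n). \]
\end{thrm}
\begin{proof}
The first inequality is \eqref{eq=direct}. Suppose that $C_P=1$, and let $B=A+\log(8n)$. By \eqref{eq=induction} with $a(\lambda)=A\lambda$, the eigenvalues can be listed in non-decreasing order, and $k+1\leq e^{MB\lambda_k}$ for all $k$. For $T=A+2MB$, we obtain
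\[ \norm{4}{P_Tf}\leq\sum_{k\geq0}e^{-T\lambda_k}\abs{(f,\phi_k)}\norm{4}{\phi_k}\leq\norm{2}{f}\sum_{k\geq0}\frac1{(k+1)^2}\leq2\norm{2}{f}. \]
By the facts recalled after \eqref{eq=defective}, $C_{LS}\leq4T+4\log2+2$, which gives the second inequality. Since the spectrum is discrete, $\lambda_1=1$. Lemma \ref{lmm=single} then shows that $A\geq c$, which gives the third.
\end{proof}

\begin{rmrk}
The dimension only enters through an additive term. As soon as $C_{LS}\geq2C\,C_P\log(2n)$, every eigenbasis determines $C_{LS}$ up to a universal factor.
\end{rmrk}

\section{Examples}\label{sec=example}
\subsection{A measure with Gaussian spectral bounds}
The following result shows that both upper bounds in theorem \ref{thm=LSI} have the right order. Eigenvalues are listed in non-decreasing order, with multiplicity.

\begin{thrm}\label{thm=example}
For every large enough $n$, there is a log-concave probability measure $\mu$ on $\xR^n$, with discrete spectrum, such that:
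\begin{enumerate}
\item $\lambda_k(\mu)\geq\lambda_k(\gamma_n)$ for all $k$;
\item if $-L\phi=\lambda\phi$, then $\norm{p}{\phi}\leq(p-1)^{\lambda/2}\norm{2}{\phi}$ for all $p\geq2$;
\item $C_{LS}\geq c\log n$.
\end{enumerate}
\end{thrm}

\begin{rmrk}\label{rmk=zitt}
In \cite[section 5.3]{Zit11} (we refer to the arXiv text), a dimension free constant for $\gamma_n$ is deduced from the spectral gap and from upper bounds on $N(\lambda)$ and on $L^p$ norms of eigenfunctions. Our measure satisfies the same bounds. The discrepancy comes from the comparison of $\norm{q}{f}^2$ with $\norm{2}{f}^2$, where $q$ is conjugate to $p$ and $\mu(f\neq0)=x$. A factor of order $x^{p/2}$ is used there, whereas indicator functions show that the right power is $x^{1-2/p}$. With this power, a large $p$ no longer absorbs the dimension.
\end{rmrk}

The idea is as follows. An exponential measure truncated at $\ell$ has a spectral gap of order one and a log Sobolev constant of order $\ell$. Its non-constant eigenfunctions have large $L^4$ norms, and they survive in any product. We couple it very weakly with many Gaussian variables whose frequencies are closely spaced. The bad eigenfunctions then resonate with the Gaussian modes, and are shared among so many eigenfunctions that none of these sees them. This is modelled on the coupling of a particle to a bath of oscillators \cite{CL83}.

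Let $n$ be large, and set
\[ m=n-1,\qquad\ell=\tfrac1{20}\log m,\qquad\eps=m^{-1/4}=e^{-5\ell},\qquad v=m^{-1/2}(1,\ldots,1)\in\xR^m . \]
Let $\frac12=\omega_1<\cdots<\omega_m=\ell$ be equally spaced. Let $\gamma_\omega$ be the centered Gaussian measure on $\xR^m$ whose coordinates are independent with variances $1/\omega_k$. Let
\[ \nu(dx)=Z_\ell^{-1}e^{-2x}\ind{[0,\ell]}(x)\,dx,\qquad Z_\ell=\tfrac12(1-e^{-2\ell}). \]
We define $\mu_0$ as the image of $\nu\otimes\gamma_\omega$ under $(x,y)\mapsto(x,y+\eps xv)$. It is log-concave, and $\mu$ will be a dilate of it.

We work in the coordinates $(x,y)$, hence in $L^2(\nu\otimes\gamma_\omega)$. Write $\partial_k=\partial/\partial y_k$, $\partial_v=v\cdot\nabla_y$ and $\tilde\partial=\partial_x-\eps\partial_v$. The forms of $\mu_0$ and of the product measure are
\[ D(F)=\norm{2}{\tilde\partial F}^2+\norm{2}{\nabla_yF}^2,\qquad D_0(F)=\norm{2}{\partial_xF}^2+\norm{2}{\nabla_yF}^2 . \]
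They have the same domain $H^1$, which we equip with $\norm{*}{F}^2=\norm{2}{F}^2+D_0(F)$, and
\begin{equation}\label{eq=forms}
\abs{D(F,G)-D_0(F,G)}\leq2\eps\sqrt{D_0(F)D_0(G)} .
\end{equation}
In particular $D_0\leq2D$. Let $H$ and $H_0$ be the associated non-negative operators.

The operator $H_0$ is explicit. The eigenvalues of $\nu$ are $\sigma_0=0$, with $e_0=1$, and $\sigma_j=1+\kappa_j^2$ for $j\geq1$, where $\kappa_j=\pi j/\ell$. The normalized eigenfunctions satisfy $e_j'(x)=(2Z_\ell\sigma_j/\ell)^{1/2}e^x\sin(\kappa_jx)$. Therefore
\begin{equation}\label{eq=theta}
\theta_j:=\int e_j'\,d\nu=\Bigl(\frac2{Z_\ell\ell}\Bigr)^{1/2}\frac{\kappa_j}{\sqrt{\sigma_j}}\bigl(1-(-1)^je^{-\ell}\bigr)\geq c\ell^{-3/2},\qquad j\geq1 .
\end{equation}
If $(h_\alpha)_{\alpha\in\xN^m}$ are the normalized Hermite polynomials of $\gamma_\omega$, the functions $e_j(x)h_\alpha(y)$ form an eigenbasis of $H_0$, with eigenvalues $\sigma_j+\alpha\cdot\omega$. By \eqref{eq=forms}, $H$ has discrete spectrum and its non-zero eigenvalues are at least $1/3$.

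Let $\cN$ be the degree operator, $\cN(e_jh_\alpha)=\abs\alpha e_jh_\alpha$. Then $\cN\leq2H_0$, and Nelson's theorem implies
\begin{equation}\label{eq=Nelson}
\norm{L^p(\gamma_\omega)}{h}\leq\norm{L^2(\gamma_\omega)}{p^{\cN/2}h},\qquad p\geq2 .
\end{equation}
Finally, an absolutely continuous function $\rho$ on $[0,\ell]$ satisfies $\sup\rho\leq\ell^{-1}\int\rho\,dx+\int\abs{\rho'}dx$. Since $dx\leq\frac12e^{2\ell}d\nu$ on this interval, we get for $G\in H^1$
\begin{equation}\label{eq=sup}
\sup_x\norm{L^2(\gamma_\omega)}{G(x,\cdot)}^2\leq2e^{2\ell}\norm{2}{G}\norm{*}{G}.
\end{equation}

\subsection{Bounds on the eigenfunctions}
In this subsection $H\phi=\lambda\phi$, with $\norm{2}{\phi}=1$ and $\lambda\geq1/3$. Our goal is the following estimate.

\begin{prpstn}\label{prp=Lp}
If $n$ is larger than a universal constant, then $\norm{p}{\phi}\leq p^{8\lambda}$ for all such $\phi$ and all $p\geq2$.
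\end{prpstn}

We need two lemmas. The first says that $\phi$ behaves like a polynomial of degree $O(\lambda)$ in $y$. It uses exponential weights in the manner of Combes and Thomas \cite{CT73}.

\begin{lmm}\label{lmm=degree}
For $2\leq q\leq1/(2\eps)$, we have $\norm{*}{q^\cN\phi}\leq q^{6\lambda}$.
\end{lmm}
\begin{proof}
For an integer $K$, let $W=q^{\min(\cN,K)}$ and $\xi=W\phi$. Let $\xi_d$ be the component of degree $d$ of $\xi$. The operator $\partial_x$ preserves the degree and $\partial_v$ lowers it by one. Testing the eigenvalue equation against $W^2\phi$, we find, with numbers $\rho_d\in\{1,q\}$,
\begin{align*}
\lambda\norm{2}{\xi}^2=D(W^{-1}\xi,W\xi)
&=D_0(\xi)+\eps^2\norm{2}{\partial_v\xi}^2-\eps\sum_d(\rho_d+\rho_d^{-1})(\partial_x\xi_d,\partial_v\xi_{d+1})\\
&\geq(1-\eps q)D_0(\xi)\geq\tfrac12D_0(\xi).
\end{align*}
Hence $(\cN\xi,\xi)\leq4\lambda\norm{2}{\xi}^2$. By Jensen's inequality, $1\geq\norm{2}{q^{-\cN}\xi}^2\geq q^{-8\lambda}\norm{2}{\xi}^2$. Thus $\norm{*}{\xi}\leq\sqrt{1+2\lambda}\,q^{4\lambda}\leq q^{6\lambda}$, and we let $K\to\infty$.
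\end{proof}

The second lemma is where the resonance is used: at low energy, $\phi$ hardly depends on $x$. This is false for the product measure.

\begin{lmm}\label{lmm=resonance}
Suppose that $\lambda\leq\ell$. There is a polynomial $\psi_0(y)$ of degree at most $3\lambda$, obtained by keeping some terms of the expansion of $\phi$ in the basis $(e_jh_\alpha)$, such that $\norm{2}{\phi-\psi_0}\leq C\eps\ell^5$.
\end{lmm}
\begin{proof}
Let $u=\tilde\partial\phi$, so that $\norm{2}{u}^2+\sum_k\norm{2}{\partial_k\phi}^2=\lambda$. We show that $u$ has almost no spectral mass below $\lambda-1/2$, and then that any dependence on $x$ would create such mass.

\emph{Step 1.} By lemma \ref{lmm=degree}, $\partial_k\phi\in H^1$. The adjoint $\partial_k^*=-\partial_k+\omega_ky_k$ satisfies $[\partial_i,\partial_k^*]=\omega_k\delta_{ik}$ and $[\tilde\partial,\partial_k^*]=-\eps\omega_km^{-1/2}$. If $G$ is a finite combination of the $e_jh_\alpha$, we get
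\[ \lambda(\partial_k\phi,G)=D(\phi,\partial_k^*G)=D(\partial_k\phi,G)+\omega_k(\partial_k\phi,G)-\eps\omega_km^{-1/2}(u,G). \]
These functions $G$ are dense in $H^1$. So $\partial_k\phi$ is in the domain of $H$, and
\begin{equation}\label{eq=pull}
(H+\omega_k-\lambda)\,\partial_k\phi=\eps\omega_km^{-1/2}u .
\end{equation}
In quantum field theory, identities of this type are called pull-through formulas (see \cite{BFS98}). The intervals $I_k=\{s:\abs{s+\omega_k-\lambda}\leq\ell/m\}$ cover $[0,\lambda-1/2]$, and \eqref{eq=pull} gives
\[ \frac\eps{2\sqrt m}\norm{2}{\ind{I_k}(H)u}\leq\frac\ell m\norm{2}{\partial_k\phi}. \]
Summing the squares over $k$, we obtain
\begin{equation}\label{eq=lowmass}
\norm{2}{\ind{[0,\lambda-1/2]}(H)u}^2\leq\frac{4\ell^2\lambda}{\eps^2m}\leq4\eps^2\ell^3 .
\end{equation}

\emph{Step 2.} Let $\eta=\ell^{-2}$ and $\psi=\ind{[\lambda-\eta,\lambda+\eta]}(H_0)\phi$. By \eqref{eq=forms},
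\[ \abs{D_0(\phi,G)-\lambda(\phi,G)}\leq C\eps\sqrt\ell\,\norm{*}{G},\qquad G\in H^1 . \]
We take $G=\operatorname{sign}(H_0-\lambda)(\phi-\psi)$. If $s\geq0$ and $\abs{s-\lambda}>\eta$, then $\abs{s-\lambda}\geq c\ell^{-3}(1+s)$. Therefore
\begin{equation}\label{eq=window}
\norm{*}{\phi-\psi}\leq C\eps\ell^{7/2},\qquad\text{and so}\qquad\norm{2}{\partial_x\psi-u}\leq C\eps\ell^{7/2}.
\end{equation}

Write $\psi=\sum_je_j(x)\psi_j(y)$. The sum is finite, and $\psi_j$ only involves those $h_\alpha$ for which $\abs{\sigma_j+\alpha\cdot\omega-\lambda}\leq\eta$. In particular $\psi_0$ has degree at most $2(\lambda+\eta)\leq3\lambda$. The gaps between the $\sigma_j$ are larger than $2\eta$, so the $\psi_j$ are orthogonal. Let
\[ g(y)=\int\partial_x\psi(x,y)\,\nu(dx)=\sum_{j\geq1}\theta_j\psi_j(y). \]
By \eqref{eq=theta}, $\norm{2}{\psi-\psi_0}\leq C\ell^{3/2}\norm{2}{g}$. It remains to prove that $\norm{2}{g}\leq C\eps\ell^{7/2}$.

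\emph{Step 3.} Since $\sigma_1\geq1+\eta$, the function $g$ is in the range of $E_0=\ind{[0,\lambda-1]}(H_0)$. If $\lambda<1$ it vanishes, so suppose $\lambda\geq1$. Let $E=\ind{(\lambda-1/2,\infty)}(H)$, $S=(1+H)^{-1}$ and $S_0=(1+H_0)^{-1}$. By \eqref{eq=forms}, $(1+2\eps)^{-1}S_0\leq S\leq(1-2\eps)^{-1}S_0$, so $\|S-S_0\|\leq4\eps$. As in \cite{DK70}, the identity $EE_0S_0-SEE_0=E(S_0-S)E_0$ yields
\[ \Bigl(\frac1\lambda-\frac1{\lambda+1/2}\Bigr)\|EE_0\|\leq4\eps . \]
Thus $\norm{2}{Eg}\leq C\eps\ell^2\norm{2}{g}$. Together with \eqref{eq=lowmass} and \eqref{eq=window}, this gives
\[ \norm{2}{g}^2=(\partial_x\psi,g)=(\partial_x\psi-u,g)+((1-E)u,g)+(u,Eg)\leq C\eps\ell^{7/2}\norm{2}{g}.\qedhere \]
\end{proof}

\begin{proof}[Proof of proposition \ref{prp=Lp}]
Suppose first that $\lambda\leq\ell$ and $p\leq e^\ell$. Let $F=\phi-\psi_0$ and $G=p^{\cN/2}F$. Since $F$ is obtained by deleting terms from the expansion of $\phi$, lemma \ref{lmm=degree} gives $\norm{*}{G}\leq\norm{*}{p^\cN F}\leq p^{6\lambda}$. By lemma \ref{lmm=resonance},
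\[ \norm{2}{G}^2=(F,p^\cN F)\leq C\eps\ell^5p^{6\lambda}. \]
We apply \eqref{eq=Nelson} for each fixed $x$, and then \eqref{eq=sup}:
\[ \norm{p}{F}^2\leq2e^{2\ell}\norm{2}{G}\norm{*}{G}\leq Ce^{-\ell/2}\ell^{5/2}p^{9\lambda}\leq p^{9\lambda}. \]
Also $\norm{p}{\psi_0}\leq p^{3\lambda/2}$, by \eqref{eq=Nelson}. Since $p^{3\lambda}\geq2$, we get $\norm{p}{\phi}\leq2p^{9\lambda/2}\leq p^{8\lambda}$.

In the remaining cases a crude bound is enough. If $\norm{L^2(\nu)}{f}=1$, then \eqref{eq=sup} gives
\[ \ent_\nu(f^2)\leq\log\sup f^2\leq3\ell+\int(f')^2d\nu . \]
The log Sobolev constant of $\gamma_\omega$ is $4$. By tensorization, and since $D_0\leq2D$, the measure $\mu_0$ satisfies \eqref{eq=defective} with $K_1=8$ and $K_2=3\ell$. Gross' theorem yields $\norm{p}{\phi}\leq e^{3\ell/2}p^{2\lambda}$. If $\lambda>\ell$ or $p>e^\ell$, then $e^{3\ell/2}\leq p^{5\lambda}$, which concludes the proof.
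\end{proof}

\subsection{The spectrum and the log Sobolev constant}
We can now prove theorem \ref{thm=example}. Let $\mu$ be the image of $\mu_0$ under the dilation of ratio $1/\sqrt{48}$. This multiplies the eigenvalues by $48$.

For the first point, let $N(\lambda)$ count the eigenvalues of $H$, and let $d=\lfloor4\lambda\rfloor$. If $d=0$ then $N(\lambda)=1$. Otherwise we use $H\geq H_0/2$, and count the pairs $(j,\alpha)$ such that $\sigma_j\leq2\lambda$ and $\abs\alpha\leq d$:
\[ N(\lambda)\leq(1+\ell d)\binom{m+d}m\leq(1+d)\binom{m+2d}m\leq\binom{n+3d}n . \]
The second inequality holds because $\prod_{i=1}^m\frac{2d+i}{d+i}\geq\frac{m+2}2\geq\ell$. The third one counts multi-indices in $\xN\times\xN^m$. The right hand side is the number of eigenvalues of $\gamma_n$ in $[0,3d]\subset[0,48\lambda]$, which proves the first point.

For the second point, let $\phi$ be as in proposition \ref{prp=Lp}. If $p\geq3$, then $p\leq(p-1)^2$ and $\norm{p}{\phi}\leq(p-1)^{16\lambda}$. If $2\leq p\leq3$, Hölder's inequality gives
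\[ \norm{p}{\phi}\leq\norm{3}{\phi}^{3(p-2)/p}\leq2^{24\lambda(p-2)}\leq(p-1)^{24\lambda}. \]
After the dilation, this is Nelson's bound.

For the third point, take $F=(x-\ell+1)_+$. Then $D(F)=\nu([\ell-1,\ell])\leq e^{-2(\ell-1)}$ and $\norm{2}{F}^2\geq cD(F)$. By \eqref{eq=support}, $\ent(F^2)\geq2c(\ell-1)D(F)$. Since $\ell$ is of order $\log n$, theorem \ref{thm=example} is proved.\qed

\subsection{Outside the log-concave setting}
We finish with two examples in which the bound $C_{LS}\leq C(A+C_P\log(2n))$ fails.

\begin{prpstn}
\begin{enumerate}
\item There are bounded planar domains, with uniform measure and Neumann conditions, for which $C_P\leq C$ and some eigenbasis has $A\leq C$, while $C_{LS}$ is arbitrarily large.
\item For every $n$, there is a flat torus of dimension $n$ with an eigenbasis such that $C_{LS}\geq cn(A+C_P)$.
\end{enumerate}
\end{prpstn}
\begin{proof}
Remove from the unit disc the $J\geq6$ slits $\{re^{2\pi ij/J}:1/2\leq r<1\}$, and take the usual Sobolev space of this open set as the form domain. Up to a null set, the domain is a union of $J$ convex sectors of diameter $1$, so the spectrum is discrete. Integration along the radii, and the Poincaré inequality on the inner disc, give $C_P\leq C$. The function equal to $(r-1/2)_+$ on one sector and to zero elsewhere gives $C_{LS}\geq c\log J$, by \eqref{eq=support}.

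Choose a complex eigenbasis, stable under conjugation, which also diagonalizes the rotation of angle $2\pi/J$. For $\phi$ in this basis, $\abs\phi$ is invariant under the rotation. Invariant functions satisfy a log Sobolev inequality with a universal constant, because a convex set of diameter $1$ does \cite{Bob99}. Gross' argument applied to $\abs\phi$ only involves invariant functions, and $e^{-\lambda t}\abs\phi\leq P_t\abs\phi$. Hence $\norm{4}{\phi}\leq e^{C\lambda}$. Passing to real and imaginary parts costs a factor $\sqrt2$, which is harmless since $\lambda\geq c$.

For the second point, the Minkowski--Hlawka theorem provides a lattice $\Lambda$ of covolume $1$ whose dual has no non-zero vector shorter than $c\sqrt n$. On $\xR^n/\Lambda$ we have $C_P\leq C/n$. The trigonometric basis is bounded by $\sqrt2$, so $A\leq C/n$. Let $r\geq c\sqrt n$ be the radius of a ball of volume $e^{-n}$, let $g=(r^2-\abs x^2)_+$, and let $f=(\sum_{z\in\Lambda}g(\cdot+z)^2)^{1/2}$. The support of $f$ has measure at most $e^{-n}$, and
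\[ \frac{D(f)}{\norm{2}{f}^2}\leq\frac{\int\abs{\nabla g}^2dx}{\int g^2dx}=\frac{n(n+4)}{2r^2}\leq Cn . \]
By \eqref{eq=support}, $C_{LS}\geq c$.
\end{proof}

So non-negative curvature alone does not give the logarithmic bound. On a torus, constant vector fields are not gradients, and lemma \ref{lmm=fields} fails.

\end{document}
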